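# The Order of Unavoidable Bias in the Causal Hierarchy under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a causal query can be computed when it is not identifiable but hidden confounding is limited. Variables are finite, the arrows of the diagram are known, and hidden variables may change the conditional probabilities of variable $j$ by a relative amount of at most $\gamma_j\le 1/2$. All results hold up to factors that depend only on the number of variables.

When any two variables may be confounded, we determine the smallest worst-case bias attainable from observational data, for every causal effect in every acyclic diagram. The answer is a bottleneck formula over directed paths, and an explicit extension of the ID algorithm attains it. For domains with at least 16 values, the result extends to path-specific counterfactuals that use each mechanism once.

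For an arbitrary pattern of confounding and sufficiently small $\gamma$, the error in recovering all interventional distributions is the weight of the heaviest hedge. For the counterfactuals and domains above, the error that remains after all experiments is the weight of the heaviest zig-zag. For a single query from observational data under an arbitrary pattern, we give upper and lower bounds that recover the hedge criterion but need not match.

**Keywords:** causality, graphical causal models, identification, sensitivity analysis

## 1. Introduction

A causal diagram draws its force from the edges it leaves out. Suppose that smoking $X$ causes cancer $Y$ only through tar $M$, and that a hidden genotype influences both $X$ and $Y$. If the genotype has no influence on tar, the front-door formula gives the effect of smoking exactly. If it may have any influence at all, the effect is not identifiable. Few investigators would vouch for an exact zero. They need to know how wrong the best method must be, and which method that is.

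Exact identification is well understood. Building on Tian (2002), Shpitser and Pearl (2008) showed that effects fail to be identifiable precisely in the presence of a *hedge*; see also Huang and Valtorta (2006). They also isolated the *zig-zag* graphs that prevent experiments from determining counterfactuals. Once every pair of variables may be slightly confounded, however, every nontrivial effect has a hedge, and these criteria no longer separate good studies from bad ones.

We give each variable $j$ a sensitivity $\gamma_j$ to hidden causes, and ask for the least worst-case bias of any function of the data. Our main result (Theorem 9) answers this question when any two variables may be confounded. For finite variables and $\gamma_j\le1/2$, the least bias has order

$$\max_{i\to r_1\to\cdots\to r_m\to y}\ \gamma_y\cdot\min(\gamma_i,\gamma_{r_1},\dots,\gamma_{r_m}).$$

The maximum is over directed paths that start at a treatment and can be continued to an outcome without meeting another treatment. In the smoking example the order is $\max\{\gamma_X\gamma_M,\ \gamma_Y\min(\gamma_X,\gamma_M)\}$. The constants involve neither the domain sizes nor a lower bound on the observed probabilities.

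We then allow some pairs of variables to be known to be unconfounded. For small $\gamma$, the distance between the first two layers of the hierarchy turns out to be the largest product of sensitivities over a hedge (Theorem 12). A single effect can behave differently, and may be much less well determined than any of its own hedges suggests.

Sensitivity analysis goes back to Cornfield et al. (1959), and our assumption applies a ratio bound in the style of Rosenbaum (2002) to every mechanism. The bias of covariate adjustment is known to be controlled by a product of two strengths (Ding and VanderWeele, 2016; Chernozhukov et al., 2022), and Chang et al. (2026) study efficient estimation of sensitivity bounds. Ding and Miratrix (2015) found M-bias to be of higher order in linear models. Glynn and Kashin (2018) compared the biases of the front-door and back-door formulas, and Cinelli et al. (2019) treated general linear models.

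Jiang et al. (2023) and Li et al. (2023) study approximate identification under restrictions on the distribution of a confounder. Duarte et al. (2024) compute numerical bounds for a given discrete data set. Schulman and Srivastava (2016) and Bellot (2026) examine the stability of effects that are identifiable. We know of no earlier result giving the order of the optimal bias for general nonparametric diagrams.

Section 2 defines the problem. Section 3 treats causal effects, Section 4 treats counterfactuals, and Section 5 states what remains open. The proofs are in the appendix.

## 2. Notation and Definitions

A diagram $G$ has vertices $V=\{1,\dots,n\}$, arrows and bidirected arcs. Every arrow $i\to j$ has $i<j$. A set is *connected* if it is connected by the bidirected arcs inside it, and its maximal connected subsets are its *c-components*. A *root* of $A$ is a member of $A$ with no child in $A$. We write $R(A)$ for the set of roots.

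Each variable has a fixed finite domain with at least two values. The domains are *large* if each has at least 16 values. This condition is used only in some lower bounds.

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ depending only on $n$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. An empty maximum is $0$, and $\|\cdot\|$ is the supremum norm.

**Definition 1 (model)** *A model for $G$ has independent hidden variables $u$, each affecting a set of vertices that are pairwise joined by bidirected arcs. Each vertex $j$ has a positive conditional distribution $p_j(v_j\mid v_{pa(j)},u)$, which depends only on the hidden variables affecting $j$. Put $\bar p_j=E_u\,p_j$. For $\gamma\in[0,1/2]^n$, the class $\mathcal M(\gamma)$ consists of the models satisfying*

$$|p_j/\bar p_j-1|\le\gamma_j\quad\text{for every } j \text{ and all arguments.}$$

Noise private to a mechanism has been integrated into $p_j$. The influence of observed parents is unrestricted. Our lower bounds use only hidden variables with two children, so the results also hold for the semi-Markovian models of Shpitser and Pearl. We abbreviate $\prod_{j\in C}\gamma_j$ to $\gamma^C$.

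The distribution of $A$ under an intervention on all other variables is $Q[A]=E_u\prod_{j\in A}p_j$. The observational distribution is $P=Q[V]$, and $P_*$ is the collection of all $Q[A]$.

A *kernel on $A$* is a positive function $q(v)$ with $\sum_{v_A}q=1$. For $j\in A$ and $A',S\subseteq A$, put

$$q_j=\frac{\sum_{v_k:\,k\in A,\,k>j}q}{\sum_{v_k:\,k\in A,\,k\ge j}q},\qquad q_{A'}=\prod_{j\in A'}q_j,\qquad q^{-S}=\sum_{v_S}q .$$

Then $q_{A'}$ is a kernel on $A'$, and $q^{-S}$ is a kernel on $A\setminus S$. Let $\nu_S$ be the uniform distribution of $v_S$, with $\nu_\emptyset=1$. We use three standard facts (Tian, 2002).

- **(Q1)** $Q[A]$ is the product of $Q[A']$ over the c-components $A'$ of $A$.
- **(Q2)** $Q[A]^{-S}=Q[A\setminus S]$ for $S\subseteq R(A)$.
- **(Q3)** $Q[A]_{A'}=Q[A']$ for every c-component $A'$ of $A$.

Fix disjoint sets $\mathbf X$ of treatments and $\mathbf Y$ of outcomes. Let $D$ consist of $\mathbf Y$ and its ancestors in $G\setminus\mathbf X$. Every parent of $D$ lies in $D\cup\mathbf X$.

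**Definition 2 (query)** *An assignment $a$ gives a value $a_{ij}$ of variable $i$ to each arrow $i\to j$ with $i\in\mathbf X$ and $j\in D$. For $T\subseteq D$, let $Q_a[T]$ be $E_u\prod_{j\in T}p_j$, where each $p_j$ receives the values $a_{ij}$ from its treatment parents. The query is*

$$P_a(\mathbf y)=\sum_{v_{D\setminus\mathbf Y}}Q_a[D].$$

*A set $T\subseteq D$ is coherent if each treatment sends the same value to all its children in $T$.*

If $D$ is coherent, the query is a causal effect $P(\mathbf y\mid do(\mathbf x))$. Otherwise it is a counterfactual, which we discuss in Section 4. Fact (Q1) also holds for $Q_a$.

For coherent $T$ and a function $g(v)$, let $g|_T$ be the function of $v_D$ obtained as follows. Each treatment with a child in $T$ takes the value it sends to $T$, and every other variable outside $D$ takes a fixed default value. Thus $Q[T]|_T=Q_a[T]$.

**Definition 3 (ambiguity)** *The ambiguity $\Delta$ is the supremum of the total variation distance between the distributions $P_a(\mathbf Y)$ of two models in $\mathcal M(\gamma)$ that agree on $P$. Requiring agreement on $P_*$ instead defines $\Delta_*$.*

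Every function of $P$ has worst-case error at least $\Delta/2$. Reporting the answer of any compatible model has error at most $\Delta$. So $\Delta$ is the order of the unavoidable bias, even with unlimited data.

## 3. Approximate Identification of Causal Effects

We begin with the structures that force bias. The simplest is the bow, in which $i\to y$ is accompanied by $i\leftrightarrow y$. A hidden cause can imitate an effect of size $\gamma_i\gamma_y$. The same imitation is possible along a path of any length, and its size is limited only by the endpoint and the least sensitive earlier vertex.

**Definition 4 (fan)** *A fan is a directed path $i\to r_1\to\cdots\to r_m\to y$, with $m\ge0$, such that $i\in\mathbf X$, the other vertices lie in $D$, and each of $i,r_1,\dots,r_m$ is joined to $y$ by a bidirected arc. Its weight is $\gamma_y\min(\gamma_i,\gamma_{r_1},\dots,\gamma_{r_m})$.*

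**Theorem 5** *If there is a fan of weight $\alpha$, then $\Delta\gtrsim\alpha$.*

**Proof outline** The value of $r_m$ is a weighted sum of the innovations made along the path. Each innovation can be slightly correlated with its own hidden variable. A dependence of $y$ on these hidden variables then looks exactly like a dependence on $r_m$, but does not respond to the treatment. ■

We also need the structures that prevent exact identification.

**Definition 6 (obstruction)** *An obstruction is a connected set $A$ that is not a coherent subset of $D$, and whose roots all lie in some connected set $T\subseteq A\cap D$. For $j\in A$, let*

$$\omega(A,j)=\max\{\gamma^C:\ R(A)\cup\{j\}\subseteq C\subseteq A,\ \text{each vertex of $C$ has a bidirected neighbor in $C$}\}.$$

*Put $\omega(A)=\min_{j\in A}\omega(A,j)$.*

An obstruction has at least two vertices, so $C=A$ always qualifies. The obstructions not contained in $D$ are the vertex sets of hedges. A causal effect has no others.

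**Theorem 7** *For large domains and any query, $\Delta\gtrsim\gamma^A$ for every obstruction $A$.*

For upper bounds we need an algorithm that continues when it meets an obstruction. It appears in Figure 1.

> **function AID**$(A,T,q)$
>
> INPUT: sets $A$ and $T\subseteq A\cap D$, and a kernel $q$ on $A$.
>
> OUTPUT: a function of $v_D$, intended to approximate $\log Q_a[T]$ when $q=Q[A]$.
>
> 1. If $T=\emptyset$, return $0$.
> 2. If $T$ has several c-components $T_l$, return $\sum_l\mathbf{AID}(A,T_l,q)$.
> 3. If $A$ has a root $r\notin T$, return $\mathbf{AID}(A\setminus r,T,q^{-r})$.
> 4. If $A$ is not connected, let $A'$ be its c-component containing $T$, and return $\mathbf{AID}(A',T,q_{A'})$.
> 5. If $A=T$ and $T$ is coherent, return $\log q|_T$.
> 6. Otherwise choose $j\in A$ minimizing $\omega(A,j)$. For a kernel $g$ on $A$, let
> $$\Psi(g)=\mathbf{AID}(A\setminus j,T\setminus j,g_{A\setminus j})+\mathbf 1[j\in T]\,\log g_j|_{\{j\}} .$$
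> Return
> $$\sum_{S\subseteq R(A)}(-1)^{|S|}\big[\Psi(\nu_Sq^{-S})-\log\nu_S\big]-\sum_{\emptyset\ne S\subseteq R(A)}(-1)^{|S|}\,\mathbf{AID}(A\setminus S,T\setminus S,q^{-S}).$$

*Figure 1: An approximate identification algorithm. Choices are resolved by a fixed rule that does not depend on $q$.*

The initial call is $\mathbf{AID}(V,D,P)$. Each recursive call decreases $|A|+|T|$, and $T$ remains a union of c-components of $A\cap D$. Consequently $A$ is an obstruction whenever line 6 is reached.

Lines 1 to 5 are the usual steps of exact identification. Line 6 first forms an estimate $\Psi$ by pretending that $j$ is unconfounded. It then tries $\Psi$ on altered data in which some roots have been replaced by noise. These problems are smaller, so recursion supplies better answers to them. The discrepancies measure part of the bias of $\Psi$, and inclusion–exclusion removes that part. The remaining error of this step vanishes if $j$ or *any one* of the roots is unconfounded.

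As an example, take $X\to W$ and $X\leftrightarrow Z\leftrightarrow W$, with outcomes $W$ and $Z$. The whole graph is a hedge. Pretending that $X$ is unconfounded gives $P(w,z\mid x)$. Line 6 multiplies this by $P(z)/P(z\mid x)$ and returns $P(w\mid x,z)P(z)$. By the next theorem, the error is $\lesssim\gamma_X\gamma_Z\gamma_W$.

**Theorem 8 (soundness)** *For any diagram and query, put $\hat P(\mathbf y)=\sum_{v_{D\setminus\mathbf Y}}\exp\mathbf{AID}(V,D,P)$. In every model of $\mathcal M(\gamma)$,*

$$\big\|\log(\hat P/P_a)\big\|\lesssim\max_{A\text{ an obstruction}}\omega(A).$$

*In particular, $\Delta\lesssim\max_A\omega(A)$.*

When all sensitivities are positive and the domains are large, Theorems 7 and 8 show that $\Delta=0$ exactly when there is no obstruction. For causal effects this is the hedge criterion.

Call $G$ *fully confounded* if any two vertices in the same c-component of $V$ are joined by a bidirected arc. This includes the case where nothing is assumed about which variables share hidden causes.

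**Theorem 9 (completeness)** *For every causal effect in a fully confounded diagram and every $\gamma\in[0,1/2]^n$,*

$$\Delta\asymp\text{the largest weight of a fan},$$

*and **AID** attains this order.*

The right side is computable in polynomial time, by one widest-path computation for each $y$. In these diagrams line 6 can always choose the least sensitive non-root. The optimal estimand therefore needs only the *ranking* of the sensitivities.

Fans also decide the leading order in every diagram.

**Theorem 10** *Consider a causal effect in any diagram, with all sensitivities equal to $\varepsilon\le1/2$. If there is a fan, then $\Delta\asymp\varepsilon^2$. Otherwise **AID** has error $\lesssim\varepsilon^3$.*

For instance, take $X\to M_1\to M_2\to Y$, with a bidirected arc from each of the first three vertices to $Y$. Every hedge for the effect of $X$ on $Y$ has at least three vertices, yet $\Delta\asymp\varepsilon^2$. The size of its smallest hedge thus does not determine the ambiguity of an effect.

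Theorem 9 allows arbitrary arrows and restricts the bidirected arcs. There is also an exact answer with the roles reversed. Let $w(B)=\gamma^B$ if $|B|\ge2$, and $w(B)=1$ if $|B|=1$.

**Theorem 11** *Suppose the domains are large and every proper ancestor of a vertex is a parent of it. For every causal effect,*

$$\Delta\asymp\max\min\{w(B),w(B')\},$$

*where the maximum is over connected sets $B\subseteq D$ and $B'\not\subseteq D$ with the same roots.*

We close the section with the interventional layer as a whole. Let $\Delta_{\rm all}$ be the largest ambiguity of any causal effect. Let $h$ be the largest value of $\gamma^B$, where $B$ is the vertex set of a bidirected path joining the two ends of an arrow. Such a path is a hedge for the effect of the arrow's tail on all other variables, and every hedge contains such a path. So $h$ is the weight of the heaviest hedge in $G$.

**Theorem 12 (heaviest hedge)** *There is $\gamma_0>0$, depending only on $n$, such that $\Delta_{\rm all}\asymp h$ in every diagram whenever $\max_j\gamma_j\le\gamma_0$.*

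With a small common sensitivity $\varepsilon$, observations determine all experiments to order $\varepsilon^k$ and no better, where $k$ is the number of vertices in the smallest hedge of the diagram. The case $h=0$ corresponds to the criterion of Tian and Pearl (2002). In a bow-free diagram $k\ge3$, so the leading confounding bias can be removed from every effect. This is a nonparametric counterpart of the generic identifiability of bow-free linear models (Brito and Pearl, 2002).

## 4. Approximate Identification of Counterfactuals

When $D$ is not coherent, a treatment takes different values for different children. These are the edge interventions of Shpitser and Tchetgen Tchetgen (2016), applied to the arrows leaving the treatments. They express natural direct effects, and other path-specific quantities in which each mechanism is evaluated once. Exact identification is governed by the recanting district criterion of Shpitser (2013). Queries that evaluate a mechanism twice can be unidentifiable even without confounding (Avin et al., 2005), and we do not treat them.

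A fan offers its endpoint two ways to learn the treatment, which agree in the data and disagree under intervention. A counterfactual creates further pairs of this kind.

**Definition 13 (fork)** *An arm from a treatment $i$ to a vertex $y\in D$ is one of the following.*

- *A directed path $i\to r_1\to\cdots\to r_m\to y$, with each $r_k$ in $D$ and joined to $y$ by a bidirected arc. Its label is the value assigned to its first arrow. Its strength is $\min_k\gamma_{r_k}$, or $1$ if $m=0$.*
- *An arc $i\leftrightarrow y$. Its label is a special symbol "natural", and its strength is $\gamma_i$.*

*A fork consists of two arms from the same treatment, with different labels, whose endpoints $y,y'$ are equal or joined by a bidirected arc. Its weight is $\gamma^{\{y,y'\}}$ times the smaller of the two strengths.*

A fan is a fork with one arm of each kind and $y=y'$.

**Theorem 14 (completeness)** *For large domains and every query in a fully confounded diagram, $\Delta\asymp$ the largest weight of a fork, and **AID** attains this order.*

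When all experiments are available, no restriction on the diagram is needed. Call a bidirected path inside $D$ a *zig-zag* if its two ends receive different values from the same treatment.

**Theorem 15 (heaviest zig-zag)** *For large domains and every diagram and query, $\Delta_*\asymp\max\gamma^B$, where $B$ ranges over the vertex sets of zig-zags.*

Consider the distribution of $Y_{x,M_{x'}}$, with $x\ne x'$, in the fully confounded diagram with arrows $X\to M\to Y$ and $X\to Y$. For large domains, observations leave an ambiguity of order $\gamma_X\gamma_M+\gamma_X\gamma_Y+\gamma_M\gamma_Y$. Experiments remove the first two terms and cannot remove the third.

## 5. Conclusions

Bounded confounding turns identifiability into a quantity that can often be read from the diagram. In fully confounded diagrams it is given by fans and forks, and one algorithm attains the optimal order. In arbitrary diagrams, under the conditions of Theorems 12 and 15, hedges and zig-zags measure what is lost between layers of the hierarchy.

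We have not determined $\Delta$ for a single query under an arbitrary pattern of confounding. There Theorems 5, 7 and 8 can leave a gap. Our results concern the worst case over data distributions and are not sharp bounds for a particular data set. The constants have not been optimized and may grow quickly with $n$, as may the size of the expression returned by **AID**.

## Appendix A.

We first show that an estimand which is exact for enough sets of confounded variables has small error in general.

Fix a model in $\mathcal M(\gamma)$ and write $p_j=\bar p_j(1+\gamma_jf_j)$, where $|f_j|\le1$ and $f_j=0$ if $\gamma_j=0$. For $z\in[0,1/2]^n$, let $M_z$ be the model with mechanisms $\bar p_j(1+z_jf_j)$.

Call a function $g(v,z)$ *tame* if it is built from positive constants and the functions $Q[A]$ and $Q_a[T]$ of $M_z$ by multiplication, division, summation over variables and substitution of values. The number of operations must be bounded in terms of $n$.

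**Lemma 16** *Let $\mathcal C$ be a family of subsets of $V$ that contains $\emptyset$ and is closed under taking subsets. Suppose $g$ is tame, and $g=1$ whenever the support of $z$ belongs to $\mathcal C$. Then $\|\log g(\cdot,\gamma)\|\lesssim\max_{C\notin\mathcal C}\gamma^C$.*

**Proof** Put $\partial_C=\prod_{j\in C}\partial/\partial z_j$ and $e=\log g$. The ratio $\partial_Cg/g$ is the sum, over partitions of $C$, of the products of $\partial_Be$ over the blocks $B$. By induction on $|C|$, the following conditions are therefore equivalent:

1. $|\partial_Cg|\lesssim g$ for all $C$.
2. $|\partial_Ce|\lesssim1$ for all $C\ne\emptyset$.

The functions $Q[A]$ and $Q_a[T]$ satisfy the first condition, because $|f_j|\le2(1+z_jf_j)$. Summation and substitution preserve the first condition. Multiplication and division preserve the second. So every tame function satisfies both.

Let $\gamma1_B$ agree with $\gamma$ on $B$ and vanish elsewhere. Then $e(\gamma)=\sum_Ce_C$, where

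$$e_C=\sum_{B\subseteq C}(-1)^{|C\setminus B|}e(\gamma1_B).$$

If $C\in\mathcal C$, then $e_C=0$. Otherwise $e_C$ is the integral of $\partial_Ce$ over a box of volume $\gamma^C$. ■

The next lemma is a form of the cluster expansion of statistical mechanics. For nonempty $B$, put

$$\kappa_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\log Q[A].$$

This function depends only on $v_{B\cup pa(B)}$, and $\log Q[A]=\sum_{\emptyset\ne B\subseteq A}\kappa_B$. For $B\subseteq D$, define $\kappa^a_B$ from $Q_a$ in the same way.

**Lemma 17** *If $B$ is not connected, then $\kappa_B=0$. If $|B|\ge2$, then $\|\kappa_B\|\lesssim\gamma^B$. The same holds for $\kappa_B^a$.*

**Proof** The alternating sum vanishes if $B$ splits into nonempty parts $B_1,B_2$ such that $Q[A]=Q[A\cap B_1]\,Q[A\cap B_2]$ for all $A\subseteq B$. By (Q1), this happens when $B$ is not connected. It also happens in $M_z$ when $|B|\ge2$ and $z_j=0$ for some $j\in B$, with $B_1=\{j\}$. Apply Lemma 16 to $\exp\kappa_B$ and $\mathcal C=\{C:B\not\subseteq C\}$. The proof for $Q_a$ is identical. ■

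We turn to the algorithm. The following lemma concerns arbitrary kernels, since line 6 can produce kernels that do not come from the model.

**Lemma 18** *Let $r$ be a root of $A$, and let $q=g\,p$. Here $g$ is a kernel on $A\setminus r$ that does not depend on $v_r$, and $p=p(v_r\mid v_{pa(r)})$ is a positive conditional distribution. Then*

$$\mathbf{AID}(A,T,q)-\mathbf 1[r\in T]\log p|_{\{r\}}$$

*does not depend on $p$. If the call reaches line 6, the same holds with $\Psi(q)$ in place of $\mathbf{AID}(A,T,q)$.*

**Proof** The parents of $r$ precede it, so $q_r=p$ and $q_k=g_k$ for $k\ne r$. Hence $q_{A'}$ has the same product form if $r\in A'$, and does not involve $p$ otherwise. No root of $A$ is a parent of $r$. So for $S\subseteq R(A)$, the kernels $q^{-S}$ and $\nu_Sq^{-S}$ have the product form if $r\notin S$, and do not involve $p$ if $r\in S$.

We use induction on $|A|+|T|$. Lines 1 to 4 follow from these observations and the induction hypothesis. Line 5 follows from $p|_T=p|_{\{r\}}$.

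At line 6 we have $r\in T$. The claim for $\Psi$ is immediate if $j=r$, and follows by induction otherwise. In the returned expression, the terms with $r\in S$ do not involve $p$. Each other term contributes $\log p|_{\{r\}}$ once, with total coefficient

$$\sum_{S\not\ni r}(-1)^{|S|}-\sum_{\emptyset\ne S\not\ni r}(-1)^{|S|}=1.\qquad\blacksquare$$

**Lemma 19** *Suppose $\gamma^C>\omega(A')$ for every obstruction $A'$. For every pair $(A,T)$ arising in the recursion, and every model with $p_k=\bar p_k$ for all $k\notin C$,*

$$\mathbf{AID}(A,T,Q[A])=\log Q_a[T].$$

**Proof** We use induction on $|A|+|T|$, for all such models at once. Lines 1 to 5 follow from (Q1)–(Q3). At line 6, fact (Q2) and the induction hypothesis show that the error equals $\sum_{S\subseteq R(A)}(-1)^{|S|}e_S$, where

$$e_S=\Psi(\nu_SQ[A\setminus S])-\log\big(\nu_SQ_a[T\setminus S]\big).$$

Thus $e_S$ is the error of $\Psi$ in the model $M^S$ obtained by making the mechanisms of $S$ uniform. This model also satisfies the hypothesis of the lemma.

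Let $C'$ consist of the vertices of $C\cap A$ that have a bidirected neighbor in $C\cap A$. Since $\gamma^{C'}\ge\gamma^C>\omega(A,j)$, some $k\in R(A)\cup\{j\}$ lies outside $C'$. The mechanism of $k$ shares no hidden variable with the other mechanisms in $A$. Therefore

$$Q[B]=\bar p_k\,Q[B\setminus k]\qquad\text{whenever }k\in B\subseteq A.$$

The corresponding factorization holds for $Q_a$, and in every $M^S$.

Suppose $k=j$. In each $M^S$, the kernel $g=Q[A]$ then satisfies $g_j=\bar p_j$ and $g_{A\setminus j}=Q[A\setminus j]$. By induction, every $e_S$ is zero.

Suppose instead that $k$ is a root, and let $k\notin S$. The arguments of $\Psi$ in $e_S$ and $e_{S\cup k}$ are the same kernel $\nu_SQ[A\setminus(S\cup k)]$, multiplied by $\bar p_k$ and by $\nu_k$ respectively. Lemma 18 and the factorization of $Q_a$ give $e_S=e_{S\cup k}$. The alternating sum cancels in pairs. ■

**Proof of Theorem 8** Let $t=\max_A\omega(A)<1$ and $\mathcal C=\{C:\gamma^C>t\}$. Keep the choices of the algorithm fixed as those made for $\gamma$, and apply it to $M_z$. The function $\exp\mathbf{AID}(V,D,P)/Q_a[D]$ is tame. By Lemma 19, it equals $1$ when the support of $z$ is in $\mathcal C$. Lemma 16 bounds its logarithm at $z=\gamma$ by a multiple of $t$, and summing over $v_{D\setminus\mathbf Y}$ preserves the bound on the ratio. Two models with the same $P$ have the same $\hat P$, which gives the bound on $\Delta$. ■

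For the lower bounds we construct *bit models*, in which each variable is a string of signs $\pm1$. Bits that are not mentioned are independent and fair.

To place a bit model on the given domains, map each domain onto the set of strings. Mechanisms read only the images of their parents, and spread their probability uniformly within each fiber. This preserves sensitivities and agreement of data. We may choose the maps so that two prescribed values of a treatment have opposite first bits.

The next two lemmas adapt the downward extension and parity arguments of Shpitser and Pearl (2008); see also Evans (2021).

**Lemma 20** *Let the domains be large. Suppose two models in $\mathcal M(\gamma)$, with at most three bits per variable, agree on $P$. Suppose a product of bits, one from each vertex of a set $S\subseteq D$, has expectations under $a$ that differ by $\alpha$. Then $\Delta\gtrsim\alpha$. If the models agree on $P_*$, then $\Delta_*\gtrsim\alpha$.*

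**Proof** Let each vertex of $D\setminus\mathbf Y$ select a child in $D$. Give each $j\in D$ one more bit. It is the product of the new bits of the vertices that selected $j$, the designated bit of $j$ if $j\in S$, and a private sign of mean $1/2$.

This multiplies each mechanism by a positive factor that is free of $u$ and is the same in both models. Sensitivities and agreement of data are preserved. The product of the new bits of $\mathbf Y$ has expectations that differ by $2^{-|D|}\alpha$. ■

**Lemma 21** *Let $B$ be connected, $R(B)\subseteq S\subseteq B$, and $0\le\alpha\le\min\{w(B),1/2\}$. Write $\chi_S=\prod_{j\in S}v_j$. There is a model in $\mathcal M(\gamma)$, with one bit per variable, such that*

$$Q[A]=2^{-|A|}\big(1+\alpha\,\mathbf 1[B\subseteq A]\,\chi_S\big)\quad\text{for all }A.$$

*The same formula gives $Q_a[A]$ for $A\subseteq D$.*

**Proof** Put independent fair signs $u_e$ on the arcs of a spanning tree of $B$. Let each vertex of $B\setminus S$ select a child in $B$. For $j\in B$, set

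$$p_j=\tfrac12\Big(1+z_jv_j\prod_{i\text{ selects }j}v_i\prod_{e\ni j}u_e\Big),\qquad\text{where }\prod_{j\in B}z_j=\alpha .$$

If $|B|\ge2$, take $0\le z_j\le\gamma_j$. If $|B|=1$, no hidden variable occurs.

Expand a product of these mechanisms and average over $u$. A nonempty proper subset of $B$ contributes zero, since some tree arc has exactly one end in it. In the term for $B$ itself, each bit outside $S$ occurs twice. ■

**Proof of Theorem 15** We have $\log Q_a[D]=\sum_{B}\kappa^a_B$. If $B$ is coherent, then $P_*$ determines $\kappa_B^a$. If $B$ is not connected, the term vanishes. Every other $B$ contains a zig-zag, so Lemma 17 gives the upper bound.

For the lower bound, let $B$ be a zig-zag whose ends receive different values of a treatment. Let $b$ be a fair bit of that treatment which separates the two values. Take the model of Lemma 21 with $S=B$ and $\alpha=\gamma^B$. Form a second model by replacing $z_j$ with $bz_j$ at both ends of the zig-zag.

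In any experiment both ends see the same $b$, so the two models agree on $P_*$. Under $a$, the expectations of $\chi_B$ are $\alpha$ and $-\alpha$. Apply Lemma 20. ■

**Proof of Theorem 7** If $A\subseteq D$, then $A$ contains a zig-zag, and $\Delta\ge\Delta_*\gtrsim\gamma^A$. Otherwise let $T$ be as in Definition 6. Apply Lemma 21 to $B=T$ and to $B=A$, in both cases with $S=T$ and $\alpha=\gamma^A$. The two models agree on $P$. Under $a$, their expectations of $\chi_T$ are $\alpha$ and $0$. Apply Lemma 20. ■

**Lemma 22** *For large domains, a fork of weight $\alpha$ implies $\Delta\gtrsim\alpha$.*

**Proof** Assume $\alpha>0$. Let $\mu$ be the smaller strength of the two arms, and put $\lambda=\mu/8$. Let $b$ be the first bit of the treatment. If both arms are directed, choose $b$ to separate their labels. All hidden variables below are independent fair signs, and the two arms use separate bits and separate hidden variables.

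For each arm we construct a quantity $Z$ that its endpoint can compute.

*A bidirected arm.* Put $u_0$ on the arc, draw $b$ with probability $\frac12(1+\lambda bu_0)$, and let $Z=u_0/\lambda$. If there is no such arm, $b$ is fair.

*A directed arm.* Let $b_0$ be the value of $b$ received along the first arrow. Put $u_k$ on the arc from $r_k$ to the endpoint. Give $r_k$ a bit $b_k$ with conditional probability

$$\tfrac12\big(1+\tfrac12b_kb_{k-1}\big)\big(1+\lambda u_k(b_k-\tfrac12b_{k-1})\big).$$

This is normalized, because $b_k$ has mean $\frac12b_{k-1}$ under the distribution $\frac12(1+\frac12b_kb_{k-1})$. Let

$$Z=2^mb_m-\lambda^{-1}\sum_{k=1}^m2^ku_k .$$

In the observational distribution, condition on $b$ and all arm bits. Then $u_0$ has mean $\lambda b$, and $u_k$ has mean $\lambda(b_k-\frac12b_{k-1})$. The sum in $Z$ telescopes, so for either kind of arm the conditional mean of $Z$ is $b$. If $Z_1,Z_2$ belong to the two arms, $Z_1-Z_2$ therefore has conditional mean zero.

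Under $a$, the mean of $Z$ is $0$ for a bidirected arm and is the assigned sign $b_0$ for a directed arm. Hence $|E_a(Z_1-Z_2)|\ge1$.

Put $\zeta=2^{-n}\lambda$, so that $|\zeta Z_1|,|\zeta Z_2|\le1$. We now add signal bits at the endpoints.

- If $y=y'$, give $y$ a bit $s$ with conditional mean $\frac{\gamma_y}{16}\zeta(Z_1-Z_2)$.
- If $y\ne y'$, put two further signs $u,u'$ on $y\leftrightarrow y'$. Give $y$ and $y'$ bits $s$ and $s'$ with conditional means
$$\tfrac{\gamma_y}{16}(\zeta Z_1u+u')\qquad\text{and}\qquad\tfrac{\gamma_{y'}}{16}(u-\zeta Z_2u').$$
After averaging over $u,u'$, each bit has mean zero, and $ss'$ has mean $\frac{\gamma_y\gamma_{y'}}{256}\zeta(Z_1-Z_2)$.

At any vertex $j$, at most two factors of the mechanism involve hidden variables, and they involve different ones. Each factor is within a relative distance $\gamma_j/3$ of its average. The model therefore lies in $\mathcal M(\gamma)$.

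Observationally, the signal bits are fair and independent of each other and of all other bits. Replacing them by private fair signs gives a second model with the same $P$. Under $a$, the expectations of $s$, or of $ss'$, in the two models differ by $\gtrsim\gamma^{\{y,y'\}}\mu=\alpha$. Apply Lemma 20. ■

**Proof of Theorem 5** For a fan, the preceding construction uses only one bit at each vertex of the path. In place of Lemma 20, pass $s$ along a directed path in $D$ from $y$ to $\mathbf Y$, each vertex copying its predecessor with probability $3/4$. These vertices come after $y$ and have not yet been used. Two values per variable therefore suffice. ■

**Lemma 23** *Let $A$ be an obstruction in which every root is joined by a bidirected arc to every other vertex of $A$. Then there is a fork of weight at least $\omega(A)$. If $A\not\subseteq D$, it can be taken to be a fan.*

**Proof** If $A\not\subseteq D$, start at a vertex of $A\setminus D$ and follow arrows inside $A$ to a root, which lies in $D$. The last vertex of this path outside $D$ is a treatment, and the path from that vertex onward is a fan.

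If $A\subseteq D$, two of its vertices receive different values from one treatment. Follow arrows inside $A$ from each of them to a root. This gives the two arms of a fork.

In both cases the endpoints are roots. If some vertex $j$ determines the smaller strength, it is a non-root of $A$, and $\omega(A)\le\gamma^{R(A)}\gamma_j$ is at most the weight of the fork. Otherwise both strengths are $1$, and $\omega(A)\le\gamma^{R(A)}$ suffices. ■

**Proof of Theorems 9 and 14** In a fully confounded diagram, Lemma 23 applies to every obstruction. For a causal effect it always gives a fan. Theorem 8 now gives the upper bounds. Theorem 5 and Lemma 22 give the lower bounds. ■

**Proof of Theorem 10** Every obstruction has $\omega(A)\le\varepsilon^2$, so the first claim follows from Theorems 5 and 8.

Suppose some obstruction has $\omega(A)>\varepsilon^3$. For each $j\in A$, the set $R(A)\cup\{j\}$ then lies in a pair joined by a bidirected arc. Since $A\not\subseteq D$, it has a non-root. Hence $A$ has a single root, joined to all its other vertices, and Lemma 23 gives a fan. The second claim now follows from Theorem 8. ■

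In the remaining upper bounds we compare two models with the same $P$. Let $\delta_B$ be the difference of their functions $\kappa_B$.

**Proof of Theorem 11** For an ancestral set $W$, the function $Q[W]$ is a margin of $P$, so $\sum_{B\subseteq W}\delta_B=0$. By induction on $W$, the sum of $\delta_B$ over the sets whose ancestral closure is exactly $W$ also vanishes. Under the hypothesis, two sets have the same ancestral closure exactly when they have the same roots. For each $R\subseteq D$, therefore,

$$\sum_{B\subseteq D,\ R(B)=R}\delta_B=-\sum_{B'\not\subseteq D,\ R(B')=R}\delta_{B'}.$$

By Lemma 17, the right side is $\lesssim\max w(B')$, taken over its connected sets. If $|R|\ge2$, the left side is likewise $\lesssim\max w(B)$. If $|R|=1$, then $\max w(B)=1$, and the first bound is the smaller one. Summing over $R$ bounds the difference in $\log Q[D]$ as required.

Conversely, given $B$ and $B'$, apply Lemma 21 to both, with $S$ their common root set and $\alpha=\min\{w(B),w(B')\}$. Then apply Lemma 20. ■

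Call a nonempty set *arrow-free* if no arrow has both ends in it. Let $E_sf=\sum_{v_s}\bar p_sf$, using the mechanisms of the first model.

**Lemma 24** *For each arrow-free $B$, let $f_B$ depend only on $v_{B\cup pa(B)}$. Suppose $\|E_sf_B\|\le\eta$ for all $s\in B$, and $\|\sum_Bf_B\|\le\eta$. Then $\|f_B\|\lesssim\eta$ for every $B$.*

**Proof** For any $S$, at most one arrow-free $B$ satisfies $B\subseteq S\subseteq B\cup pa(B)$. Indeed, suppose $B\ne B'$ both do, and let $s$ be the last vertex of their symmetric difference, say $s\in B$. Then $s$ has a child in $B'$. That child is later than $s$, so it also lies in $B$, a contradiction.

Let $F_j$ be the operator that sets $v_j$ to a fixed reference value, and put

$$f^S=\prod_{j\in S}(1-F_j)\prod_{j\notin S}F_j\,f .$$

Then $f=\sum_Sf^S$ and $\|f^S\|\lesssim\|f\|$. We prove that $\|f_B^S\|\lesssim\eta$ for all $B$, by downward induction on $\sum_{j\in S}2^j$.

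If $S\not\subseteq B\cup pa(B)$, then $f_B^S=0$.

Next suppose there is $s\in B\setminus S$. Let $\Pi$ be the product of those operators in the definition of $f^S$ that have index $j>s$. It commutes with $E_s$, because $\bar p_s$ involves no later variable. The function $\Pi f_B$ is the sum of $f_B^{S'}$ over the sets $S'$ that agree with $S$ above $s$.

Write $\Pi f_B=g_0+g_1$, where $g_1$ collects the terms with $s\in S'$. By induction, $\|g_1\|\lesssim\eta$. Since $g_0$ does not depend on $v_s$,

$$g_0=E_sg_0=\Pi E_sf_B-E_sg_1 .$$

Thus $\|g_0\|\lesssim\eta$, and the same bound holds for $f_B^S=g_0^S$.

These two cases cover all but at most one $B$. For that one, subtract the other terms from $(\sum_Bf_B)^S$. The induction has $2^n$ steps, so its constants depend only on $n$. ■

**Proof of Theorem 12** For the lower bound, let $B$ be a bidirected path joining the ends of an arrow $i\to j$. Apply Lemma 21 to $B$ and to $B\setminus i$, with $S=B\setminus i$ and $\alpha=\gamma^B$. The two models agree on $P$. After an intervention on $i$, their distributions are at total variation distance $\alpha/2$.

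For the upper bound, put $\bar\gamma=\max_j\gamma_j$ and $d=\max_B\|\delta_B\|$. If $s$ is a root of $A$, then $\rho=Q[A]/Q[A\setminus s]$ is a weighted average of $p_s$ over $u$, with weights that do not depend on $v_s$. It is therefore a distribution in $v_s$, and $|\rho/\bar p_s-1|\le\bar\gamma$.

For $A=\{1,\dots,s\}$, the function $\rho$ is determined by $P$, so $\|\delta_{\{s\}}\|\lesssim\bar\gamma$. Together with Lemma 17, this gives $d\lesssim\bar\gamma$.

For any $A$ with root $s$, put $\sigma_A=\sum_{B:\,s\in B\subseteq A}\delta_B$. If $\rho$ belongs to the first model, the corresponding distribution in the second is $\rho e^{-\sigma_A}$. Both sum to one, so $\sum_{v_s}\rho\,(1-e^{-\sigma_A})=0$. Taylor expansion gives $\|\sum_{v_s}\rho\,\sigma_A\|\lesssim d^2$. Replacing $\rho$ by $\bar p_s$, we obtain

$$\|E_s\sigma_A\|\lesssim d^2+\bar\gamma d\lesssim\bar\gamma d .$$

Let $B$ be arrow-free and $s\in B$. Then $s$ is a root of every subset of $B$ that contains it, and $\delta_B=\sum_{A:\,s\in A\subseteq B}(-1)^{|B\setminus A|}\sigma_A$. Hence $\|E_s\delta_B\|\lesssim\bar\gamma d$.

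If $B$ is not arrow-free, it is either disconnected or contains a bidirected path joining the ends of an arrow. Lemma 17 gives $\|\delta_B\|\lesssim h$. The sum of all the $\delta_B$ is zero, since the models agree on $P$. So their sum over arrow-free sets is also $\lesssim h$.

Lemma 24 now yields $d\le K(h+\bar\gamma d)$, where $K$ depends only on $n$. For $\bar\gamma\le1/(2K)$ we conclude that $d\le2Kh$. Every $\log Q[A]$ then differs between the two models by $\lesssim h$, which bounds the ambiguity of every causal effect. ■
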